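# A CONVEX FILTER CAN MAKE SEQUENTIAL QUADRATIC PROGRAMMING DOUBLY EXPONENTIALLY SLOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gomes proposed a sequential quadratic programming algorithm in which the staircase frontier of a filter is replaced by a convex piecewise linear one. We determine the price of this change when the normal steps are inexact, as the algorithm allows. If the restoration is unrestricted, the iterates may converge to a feasible, regular, non-stationary point, contrary to the convergence theorem stated for the method. Suppose instead that a restoration raises the objective by at most a multiple of the constraint violation, and that it is tested with margins that do not depend on the rejected step. Then, for equality constrained problems with bounded data and a Jacobian of uniformly full rank, the worst-case number of iterations needed to find an $\epsilon$-KKT point is $\exp(\exp(\Theta(\epsilon^{-2})))$. The lower bound uses five variables, exact Hessians, exact tangential steps and Cauchy normal steps. With the ordinary filter, or with slightly more accurate normal steps, $O(\epsilon^{-8})$ iterations suffice on the same class.

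**Key words.** sequential quadratic programming, filter methods, merit functions, worst-case complexity.

**AMS subject classifications.** 65K05, 90C55, 90C30, 90C60

## 1. Introduction

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } C(x)=0, \tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^m$ twice continuously differentiable. Let $A$ be the Jacobian of $C$, and put

$$c(x)=\|C(x)\|,\qquad \varphi(x)=\tfrac12c(x)^2,\qquad \chi(x)=\min_\lambda\|\nabla f(x)+A(x)^T\lambda\|.$$

Unmarked norms are Euclidean. We call $x$ an *$\epsilon$-KKT point* if $c(x)\le\epsilon$ and $\chi(x)\le\epsilon$.

**1.1. The convex filter.** The filter of Fletcher and Leyffer [8] stores some pairs $(\varphi,f)$ and refuses trial points that are nearly dominated by one of them. We call it the *Pareto filter*. Its convergence theory for sequential quadratic programming (SQP) can be found in [3, 7].

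Gomes [9] proposed to refuse also the points that lie above a segment joining two stored pairs. Each edge of this *convex filter* acts as a merit function, so the penalty parameters are supplied by the history of the run. One aim of the design is to keep the weight of the infeasibility from growing prematurely. Theorem 6.12 of [9] asserts the existence of a stationary limit point, and the only decrease it asks of the normal steps is a fraction of the Cauchy decrease.

**1.2. Worst-case bounds.** Curtis, O'Neill and Robinson [5, Theorem 1] showed that a merit function SQP method needs $O(\epsilon^{-2})$ iterations when the Jacobian has uniformly full rank and the models are uniformly convex on its null space. Sharp exponential bounds are known for trust-region methods whose model Hessians grow linearly with the iteration count [6]. We know of no published bound for the algorithm of [9].

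We borrow from Cartis, Gould and Toint [2] the technique of prescribing a run and then fitting functions to it. In our examples the Hessians and the multipliers are bounded, and the slowness comes from the acceptance test.

**1.3. Results and structure of the paper.** Section 2 states the algorithm and two conventions about its acceptance test. Section 3 shows how a steep convex filter can reject good steps at every radius. We then prove three results, each for every admissible choice of the parameters.

- With Cauchy normal steps and suitably chosen restoration points, the algorithm converges to a regular non-stationary point (Theorem 4.1). This does not depend on the two conventions.
- Under the conventions, and assumptions A5–A7 of section 5, the logarithm of the logarithm of the worst-case iteration count has order exactly $\epsilon^{-2}$ (Theorems 5.3 and 6.7).
- Under A5 and A6, the count is $O(\epsilon^{-8})$ if the Pareto filter is used, or if the normal steps reduce the linearized infeasibility by a fixed fraction larger than the filter margin (Theorem 6.8).

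Section 7 contains some conclusions. We write $f_k,c_k,\varphi_k$ for values at the iterate $x_k$, and $f_+,c_+,\varphi_+$ for values at a trial point.

## 2. The algorithm

We describe Algorithm 3.1 of [9] for problems without bounds. Its parameters satisfy

$$0<\gamma_f<\gamma_c<1,\quad 0<\gamma_r<\gamma_g<1,\quad 0<\gamma_m<1,\quad 0<\alpha_R<1\le\alpha_A,$$

as well as $0<\Delta_{min}<\Delta_{rest}$, $\Delta_0\ge\Delta_{min}$ and $\kappa,\gamma_s,\epsilon_h,\beta>0$. Put $\Delta_*=\max\{\beta\Delta_{rest},\Delta_{min}\}$.

The models at $x_k$ are

$$M(s)=\tfrac12\|C(x_k)+A(x_k)s\|^2,\qquad Q(s)=f_k+\nabla f(x_k)^Ts+\tfrac12s^TH_ks .$$

Given a radius $\Delta$, the *Cauchy normal step* minimizes $M$ along $-\nabla\varphi(x_k)$ subject to $\|s\|_\infty\le0.8\Delta$. The normal step $s_n$ may be any step in this box that attains 90% of the Cauchy decrease.

The trial step $s_c$ satisfies $A(x_k)s_c=A(x_k)s_n$ and $\|s_c\|_\infty\le\Delta$. It must attain 90% of the best decrease of $Q$ available in this region from $s_n$ along the projection of $-\nabla Q(s_n)$ on the null space of $A(x_k)$. We say the tangential step is *exact* if $s_c$ minimizes $Q$ over the region. Define

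$$P^{opt}=Q(0)-Q(s_c),\quad P^{fsb}=M(0)-M(s_c),\quad A^{opt}=f_k-f_+,\quad A^{fsb}=\varphi_k-\varphi_+ .$$

Let $F_k$ be the set of indices stored before iteration $k$, with $F_0=\emptyset$. For $i\in F_k\cup\{k\}$, the shifted pair is

$$\bar\varphi_i=\varphi_i-\max\{\gamma_cP^{fsb},\gamma_f\varphi_i\},\qquad \bar f_i=f_i-\max\{\gamma_fP^{opt},\varphi_i-\bar\varphi_i\}. \tag{2.1}$$

When the predicted reductions are zero, this becomes

$$\hat\varphi_i=(1-\gamma_f)\varphi_i,\qquad \hat f_i=f_i-\gamma_f\varphi_i. \tag{2.2}$$

The forbidden region of [9] lies above a convex polygon through the shifted pairs, continued to the right with slope $-\gamma_s$. *Our first convention* is that this region is the convex hull of the shifted pairs plus the cone generated by $(0,1)$ and $(1,-\gamma_s)$, even when the pairs are not in convex position. By separation, a trial point passes the filter test if and only if

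$$\text{there is } r\ge\gamma_s\text{ such that }\quad f_++r\varphi_+<\bar f_i+r\bar\varphi_i\quad\text{for all } i\in F_k\cup\{k\}. \tag{2.3}$$

In this form the test resembles the flexible penalty function of [4]. Keeping the pairs that [9] discards changes nothing. Both shifts in (2.1) are convex in $\varphi_i$, so a pair above a chord remains in the region generated by the ends of that chord.

**Algorithm 2.1.** *Iteration $k$.*

1. If $\Delta<\Delta_{rest}$ and $\varphi_k>\epsilon_h\Delta^2$, perform a *restoration*: find $x_{k+1}$ that passes the filter test and has $\varphi_{k+1}<\epsilon_h\Delta^2$. Store $x_k$, set $\Delta\leftarrow\Delta_*$ and end the iteration. (This step is skipped before the first trial of the run.)
2. Compute $s_n$ and $s_c$.
3. Reject the trial if (2.3) fails. Also reject it if $P^{opt}\ge\kappa\varphi_k$ and no $\theta\in[\gamma_m,1]$ satisfies
$$\theta A^{opt}+(1-\theta)A^{fsb}\ge\gamma_g\,[\theta P^{opt}+(1-\theta)P^{fsb}]. \tag{2.4}$$
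After a rejection, set $\Delta\leftarrow\alpha_R\|s_c\|_\infty$ and return to step 1.
4. Set $x_{k+1}=x_k+s_c$. Store $x_k$ if $P^{opt}<\kappa\varphi_k$ or $A^{opt}<\gamma_rP^{opt}$. Choose the next radius in $[\Delta_{min},\max\{\alpha_A\Delta,\Delta_{min}\}]$.

The interval in step 4 contains the radius prescribed in [9].

*Our second convention* is that a restoration is tested against the pairs (2.2). This makes every sufficiently feasible point acceptable, a property on which Lemma 4.1 of [9] relies. If the predicted reductions of the rejected step are kept instead, the restoration in our example of section 5 never ends.

Two facts will be used repeatedly. First, since $x_k$ was accepted, there is $\hat r_k\ge\gamma_s$ with

$$f_k+\hat r_k\varphi_k<\hat f_i+\hat r_k\hat\varphi_i\qquad(i\in F_k). \tag{2.5}$$

Second, by step 1, every trial has

$$\Delta\ge\min\{\Delta_{min},\sqrt{\varphi_k/\epsilon_h}\}. \tag{2.6}$$

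## 3. A convex filter may reject every trial step

Both examples use the classical zigzag of steepest descent [1]. Fix $\delta\in(0,1)$ and $q_1$ such that

$$\sqrt{1-\gamma_f}<q_1<q:=\frac{1-\delta^2}{1+\delta^2}, \tag{3.1}$$

and put $\sigma=q_1^2-(1-\gamma_f)\in(0,\gamma_f)$. For the value $\gamma_f=10^{-4}$ suggested in [9], one may take $\delta=1/200$. Define

$$d^2=\frac{1+\delta^2}{2},\quad S=\frac{2\sqrt{\epsilon_h}}{\delta},\quad D=S\,\mathrm{diag}(d,1,\delta),\quad \nu_\pm=\frac{(0,\pm\delta,1)^T}{\sqrt{1+\delta^2}} .$$

**Lemma 3.1.** *Suppose that the last three columns of $A(x_k)$ form $D$ and that $0<\varphi_k\le\epsilon_h\Delta_{min}^2$. Then the trust region does not truncate the Cauchy normal step of any trial. If the other columns vanish and $C(x_k)=t_1e_1+t_2\nu_\pm$, this step gives*

$$C(x_k)+A(x_k)s_n=q\,t_2\,\nu_\mp .$$

*Proof.* The untruncated step lies in the range of $A^T$ and satisfies $\|As\|\le c_k$. Its length is therefore at most $c_k/(S\delta)=\sqrt{\varphi_k/(2\epsilon_h)}$, which is less than $0.8\Delta$ by (2.6).

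In the second case,

$$\|DC\|^2=S^2(d^2t_1^2+\delta^2t_2^2/d^2),\qquad \|D^2C\|^2=S^4(d^4t_1^2+\delta^2t_2^2).$$

The step size is their quotient, $(Sd)^{-2}$. The new residual is $(I-(Sd)^{-2}D^2)C=\mathrm{diag}(0,-q,q)\,C$. $\square$

When $t_1=0$, such a step does not reduce $\varphi$ enough to clear the margin of the current point. A Pareto filter would still accept the trial on account of its decrease in $f$. A convex filter also has to compare it with the chords that join the current pair to older ones.

**Lemma 3.2.** *Let $g>0$, $\Phi_0>\dots>\Phi_j>0$ and $r_i=g(\sigma\Phi_i)^{-3/4}$. Let $V_0,\dots,V_j$ satisfy*

$$V_{i+1}-V_i\ge r_{i+1}\Phi_i\qquad(0\le i<j). \tag{3.2}$$

*Suppose that, for some $t\ge0$, a point has*

$$c_+\ge q_1\sqrt{2\Phi_j}+t^2,\qquad f_+\ge V_j-gt. \tag{3.3}$$

*Then for every $r\ge r_0$ there is $i\le j$ such that $f_++r\varphi_+\ge V_i+r(1-\gamma_f)\Phi_i$.*

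*Proof.* Let $i$ be the largest index with $r_i\le r$. Minimizing over $t$ gives

$$\tfrac12rt^4-gt\ge-g^{4/3}r^{-1/3}\ge-r\sigma\Phi_i .$$

Since $\varphi_+\ge q_1^2\Phi_j+t^4/2$, we obtain

$$f_++r\varphi_+\ge V_j+rq_1^2\Phi_j-r\sigma\Phi_i .$$

If $i=j$, this is the claim. Otherwise $r<r_{i+1}$, so (3.2) gives $V_j\ge V_i+r\Phi_i$, and the claim follows from $\sigma<\gamma_f$. $\square$

## 4. The algorithm may converge to a non-stationary point

The assumptions of [9] are the following.

**A1.** $f$ and $C$ are twice continuously differentiable.

**A2.** $\{H_k\}$ is bounded.

**A3.** $\{x_k\}$ is bounded.

**A4.** $\|s_n\|=O(c_k)$.

Theorem 6.12 of [9] states that an infinite run has a stationary limit point if A1–A4 hold, all restorations succeed and all limit points are regular.

**Theorem 4.1.** *For every choice of the parameters, there is a problem with a linear objective and three constraints of degree at most two in four variables, whose Jacobian has full rank everywhere, with the following property. Use Cauchy normal steps, any bounded $H_k$ and any admissible tangential steps. Then, for a suitable starting point and suitable admissible restoration points, A1–A4 hold and $\{x_k\}$ converges to a feasible non-stationary point.*

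*Proof.* For $x=(u,y)\in\mathbb R\times\mathbb R^3$, let

$$f(x)=-gu,\qquad C(x)=Dy+u^2\nu_-,$$

with $g>0$ to be chosen. Consider an iterate with $C(x_k)=c_k\nu_+$ and $0<\varphi_k\le\epsilon_h\Delta_{min}^2$. By Lemma 3.1, the linearized residual of every trial is $c_kT(u_k)$, where $T$ is continuous and $T(0)=q\nu_-$.

Choose $u_*>0$ such that $\nu_-^TT(u)\ge q_1$ and $\|T(u)\|\le(1+q)/2$ for $|u|\le u_*$. If $|u_k|\le u_*$, every trial step $s_c=(s_u,s_y)$ satisfies

$$c_+=\|c_kT(u_k)+s_u^2\nu_-\|\ge q_1c_k+s_u^2,\qquad f_+\ge f_k-g|s_u|. \tag{4.1}$$

Also $\|A(x_k)s_c\|\ge(1-q)c_k/2$. Hence $\|s_c\|_\infty\ge ac_k$, with $a>0$ independent of $g$ and $c_k$.

Choose $\xi\in(0,1/4]$ with $\xi^2<\min\{1-\gamma_f,\,2\epsilon_h\alpha_R^2a^2\}$, and put $\Lambda=(2/\sigma)^{3/4}\xi^{-3/2}$. Take $c_0>0$ so small that $\Lambda\sqrt{c_0}\le u_*$ and $\varphi_0\le\epsilon_h\Delta_{min}^2$. Set $g=\gamma_s(\sigma\varphi_0)^{3/4}$, and define $x_k$ by

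$$c_k=\xi^kc_0,\qquad u_k=\Lambda\sqrt{c_k},\qquad C(x_k)=c_k\nu_+ .$$

Suppose that the run has reached $x_k$ and has stored all earlier iterates. Apply Lemma 3.2 with $(\Phi_i,V_i)=(\varphi_i,f_i)$. Here $r_0=\gamma_s$, and

$$f_{i+1}-f_i=g\Lambda(1-\sqrt\xi)\sqrt{c_i}\ge\tfrac12g\Lambda\sqrt{c_i}=r_{i+1}\varphi_i .$$

By (4.1), every trial fails (2.3). A restoration is therefore called, with a radius $\Delta\ge\alpha_Rac_k$. Our choice of $\xi$ gives $\varphi_{k+1}<\epsilon_h\Delta^2$ and $\varphi_{k+1}<\hat\varphi_i$ for all $i\le k$. So $x_{k+1}$ is an admissible restoration point.

The iterates converge to the origin, which is feasible and regular. It is not stationary, because $\nabla f=(-g,0)$ and $A(0)=[\,0\ \ D\,]$. $\square$

The conventions of section 2 play no role here. Every trial has $P^{fsb}\le(1-q_1^2)\varphi_k<\gamma_f\varphi_k$, so $\bar\varphi_i=\hat\varphi_i$, and the restoration points are acceptable with either margin. Moreover, the pairs $(\hat\varphi_i,f_i)$ lie on a convex curve and their chords are steeper than $-\gamma_s$. Lemma 3.2 puts each trial on or above the polygon through them, and hence on or above the polygon through the shifted pairs. One may also add distant bounds on the variables, so that the problem has a solution, without changing the run.

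The gap in [9] is that the constant in its Lemma 6.7 is of order $c_k$. The radii derived from this constant are treated in its Lemma 6.11 as if they were independent of $k$.

## 5. The algorithm may need doubly exponentially many iterations

The restoration steps above have length of order $\sqrt{c_k}$. We now exclude such steps, and we make the other assumptions quantitative. Let $L\ge1$.

**A5.** On $\mathbb R^n$, $|f|$ and the norms of the first and second derivatives of $f$ and $C$ are at most $L$, and $A(x)A(x)^T\succeq L^{-2}I$.

**A6.** Throughout the run, $c_k\le L$, $\|H_k\|\le L$ and $\|s_n\|\le Lc_k$.

**A7.** Every restoration satisfies $f_{k+1}\le f_k+Lc_k$.

The implementation in [9] restores by repeating normal steps. Accordingly, the *Cauchy restoration* repeats untruncated Cauchy normal steps until the requirements of step 1 are met. Under A5, such a step from a residual of norm $c$ has length at most $Lc$ and leaves a residual of norm at most $\sqrt{1-L^{-4}}\,c+O(c^2)$. So, for small $c_k$, this restoration ends after moving a total distance $O(c_k)$.

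In this section the algorithm uses Cauchy normal steps, the Cauchy restoration and exact tangential steps. The matrix $H_k$ is the Hessian of the Lagrangian at the least-squares multipliers. Constants depend only on the parameters and on (3.1), and $\epsilon$ is sufficiently small.

The run will alternate between *valleys* $v_j$, where $c$ is about $\epsilon^2$, and *peaks* $p_j$, where $c$ is much smaller and $f$ is larger. Each peak is stored because the previous peaks make the filter steep, and it makes the filter much steeper in turn. A cycle lowers the valleys by only $O(\epsilon^4)$, which leaves room for order $\epsilon^{-2}$ cycles.

**5.1. The problem.** Put

$$R=\alpha_A^2\max\{\Delta_0,\Delta_*\},\quad \mu=\frac{\kappa\epsilon^4}{4R},\quad K_1=2+\kappa+2\gamma_s,\quad J=\Big\lfloor\frac1{K_1\epsilon^2}\Big\rfloor .$$

Fix $\xi>0$ such that

$$\xi<\min\{q,\ \alpha_R,\ (1-\gamma_f)^2\},\qquad \xi^2\le\min\Big\{\frac{\gamma_c}2,\ \frac{1-\gamma_c}7,\ \frac{\Delta_{min}}{2R}\Big\}. \tag{5.1}$$

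Let $\xi_0=1$, $\xi_1=\xi$ and $\xi_{j+1}=\xi_j^{5/4}$ for $j\ge1$. Put $\Phi_j=\xi_j^2\epsilon^4/2$, and define $r_j$ as in Lemma 3.2 with $g=3\epsilon$. The heights of the peaks are given by $V_0=0$ and

$$V_1=r_1\Phi_0+\frac{12\epsilon^2}{\gamma_c},\qquad V_{j+1}=V_j+r_{j+1}\Phi_j\ \ (1\le j<J),\qquad V_{J+1}=V_J+2\epsilon^2 .$$

For $j\ge1$, the increment $r_{j+1}\Phi_j$ is a constant times $\epsilon^2\xi_j^{1/8}$. These increments are summable, so all $V_j$ are $O(\epsilon^2)$.

The heights of the valleys are $U_j=-(j-1)K_1\epsilon^4\in[-\epsilon^2,0]$, for $1\le j\le J+1$. The numbers $\Lambda_j=(V_j-U_j)/\epsilon^2$ are thus bounded.

The variables are $x=(u,z,y)\in\mathbb R\times\mathbb R\times\mathbb R^3$, and $x_0=0$. The problem is assembled from quadratic pieces. Each piece is anchored at the $(u,z)$-position of the first iterate that visits it. In the formulas below, $u$ and $z$ are measured from the anchor. The symbol $E$ denotes $Dy$ plus a constant vector, chosen so that $E$ has the stated value at that first iterate.

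*Ramp $(t,V)$*, entered with $E=te_1$:

$$C=E,\qquad f=V+2\epsilon^2(1-E_1/t)-2\epsilon z+\tfrac12z^2-\mu u .$$

*Trap $j$*, entered with $E=\xi_1\epsilon^2\nu_+$ if $j=1$, and with $E=\epsilon^2e_1+q^{-1}\xi_j\epsilon^2\nu_-$ if $2\le j\le J$:

$$C=E+z^2\nu_-,\qquad f=V_j-\Lambda_jE_1-2\epsilon u+\tfrac12u^2+\epsilon z\,(\nu_-^TE-q^{3/2}\xi_j\epsilon^2).$$

*Last piece*, entered with $E=\epsilon^2e_1$:

$$C=E+u^2e_3,\qquad f=V_{J+1}-\Lambda_{J+1}E_1-2\epsilon u+\tfrac12(u^2+z^2).$$

The run starts on a ramp $(\epsilon^2,0)$. For $j=1,\dots,J$, it then visits trap $j$ followed by a new ramp $(\xi\epsilon^2,\epsilon^2)$. Finally it enters the last piece. We first follow the run, and we join the pieces afterwards.

**5.2. The run.** At any point over an anchor, $A=[\,0\ \ 0\ \ D\,]$ and $\chi\ge2\epsilon$. The least-squares multiplier there is a multiple of $e_1$, and the first constraint is affine. Hence $H_k=\nabla^2f$, and $Q$ coincides with the quadratic that defines $f$ on the piece. The $y$-component of $s_c$ is determined by Lemma 3.1.

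On a ramp, a trial with $\Delta\ge\Delta_{min}$ has

$$(s_u,s_z)=(\Delta,2\epsilon),\qquad P^{opt}=\mu\Delta,\qquad P^{fsb}=\varphi_k. \tag{5.2}$$

In a trap, $s_u=\min\{2\epsilon,\Delta\}$. We have $s_z=-\Delta$ if the coefficient of $z$ is positive after the normal step, and $s_z=\Delta$ if it is negative.

**Lemma 5.1.** *The run begins with the iterates*

$$v_1,\ p_1,\ p_1',\ w_1,\ v_2,\ p_2,\ p_2',\ w_2,\ \dots,\ w_J,\ v_{J+1},\ p_{J+1}.$$

*Here $v_1=x_0$, the point $w_j$ is the entry point of the ramp after trap $j$, and $v_{j+1}$ is the entry point of the next piece. For $j\le J$, the point $p_j$ lies over the anchor of trap $j$ and has $C=\xi_j\epsilon^2\nu_+$ and $f=V_j$. The point $p_{J+1}$ is feasible and lies over the anchor of the last piece. On reaching it, the algorithm has stored exactly $v_1,\dots,v_{J+1}$ and $p_1,\dots,p_J$.*

*Proof.* We check the transitions in order. The listed points satisfy $\varphi\le\epsilon^4$, so no restoration is called before a trial is made. Also $f(v_j)=U_j$ and $\varphi(v_j)\ge\epsilon^4/2$. At most two trial steps are accepted in succession, so no radius exceeds $R$.

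*From $v_1$ to $p_1$.* The first trial leads to the entry point of trap 1. It passes (2.3) for large $r$, since $\Phi_1<(1-\gamma_c)\Phi_0$. By (5.2), $P^{opt}\le\kappa\epsilon^4/4<\kappa\varphi(v_1)$. So the step is accepted and $v_1$ is stored, with the pair $(\Phi_0,V_0)$.

*From $p_j$ to $p_j'$.* The normal step gives $E=q\xi_j\epsilon^2\nu_-$, so $s_z=-\Delta$. For every trial,

$$c_+=q\xi_j\epsilon^2+\Delta^2,\qquad f_+\ge V_j-3\epsilon\min\{\Delta,\epsilon\}. \tag{5.3}$$

Lemma 3.2, with $t=\Delta$, shows that no $r\ge r_0$ satisfies (2.3). If $r<r_0$, then $f_+\ge V_1-3\epsilon^2\ge V_0+r\Phi_0$, so this $r$ fails too.

All trials are therefore rejected, and $p_j$ is stored. The restoration moves only $y$. By Lemma 3.1, it ends at a point $p_j'$ with $f=V_j$ and $C=q^l\xi_j\epsilon^2\nu_\pm$ for some $l\ge1$.

*From $p_j'$ to $w_j$.* After the normal step, $\|E\|\le q^2\xi_j\epsilon^2$. The coefficient of $z$ is now negative, so $(s_u,s_z)=(2\epsilon,\Delta_*)$ and $2\epsilon^2\le P^{opt}\le3\epsilon^2$. This trial leads to $w_j$, whose pair is $(\xi^2\epsilon^4/2,\ \epsilon^2)$.

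Every pair in the test has $\varphi_i\ge\varphi(p_j')\ge P^{fsb}$. Hence $\bar\varphi_i\ge(1-\gamma_c)\varphi_i$ and $\bar f_i\ge f_i-3\epsilon^2$. Take $r=14/((1-\gamma_c)\epsilon^2)$. The right side of (2.3) is then at least $3\epsilon^2$ for the valleys, and at least $9\epsilon^2$ for the peaks and $p_j'$. By (5.1), the left side is at most $2\epsilon^2$.

Moreover, $A^{opt}\ge11\epsilon^2\ge P^{opt}\ge\kappa\varphi(p_j')$. So (2.4) holds with $\theta=1$, the step is accepted, and $p_j'$ is not stored.

*From $w_j$ to $v_{j+1}$.* By (5.1) and (5.2), $\kappa\varphi(w_j)\le P^{opt}\le\kappa\epsilon^4$. All shifted pairs have $\bar\varphi_i\ge-\epsilon^4$ and $\bar f_i\ge U_j-(1+\kappa)\epsilon^4$. On the other hand,

$$f(v_{j+1})+\gamma_s\varphi(v_{j+1})\le U_j-(K_1-\gamma_s)\epsilon^4<U_j-(1+\kappa+\gamma_s)\epsilon^4 .$$

So (2.3) holds with $r=\gamma_s$. Since $A^{opt}\ge\epsilon^2\ge P^{opt}$, the step is accepted and $w_j$ is not stored.

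*From $v_j$ to $p_j$, for $2\le j\le J+1$.* The normal step gives $E=\xi_j\epsilon^2\nu_+$ in a trap, and $E=0$ in the last piece. In a trap, $\nu_-^T\nu_+=q$ gives $s_z=-\Delta$ again. In both cases, every trial has

$$P^{fsb}\ge\epsilon^4/2,\qquad f_+\ge V_j-3\epsilon^2\ge(1-\gamma_c/4)V_1 .$$

By (5.1), the shifted pair of $p_1$ is coordinatewise at most $(-\gamma_c\epsilon^4/4,\ V_1)$. That of $v_1$ is at most $(\epsilon^4/2,\ 0)$. Their combination with weights $1-\gamma_c/4$ and $\gamma_c/4$ has a negative first coordinate. Therefore,

$$\text{with these shifts, every point with } f\ge(1-\gamma_c/4)V_1\text{ fails (2.3).} \tag{5.4}$$

So all trials are rejected and $v_j$ is stored. The first Cauchy step of the restoration reaches $p_j$. If $j=J+1$, this point is feasible, and the restoration stops.

Let $j\le J$. The last trial had $\|s_c\|_\infty$ equal to its radius, so (2.6) and (5.1) give $\epsilon_h\Delta^2\ge\alpha_R^2\epsilon^4/2>\Phi_j$. Also, $\Phi_j/\Phi_{j-1}=\xi_{j-1}^{1/2}<1-\gamma_f$, so $p_j$ lies to the left of all the pairs (2.2). The restoration again stops at $p_j$. $\square$

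The pair of $p_J$ now confines the algorithm to an extremely thin neighborhood of a curved feasible set.

**Lemma 5.2.** *For some constant $a>0$, the first $a\,\xi_J^{-1/2}$ iterates from $p_{J+1}$ on satisfy $\chi>\epsilon$. These iterates and their trial points lie within $O(\epsilon)$ of $p_{J+1}$.*

*Proof.* Put $t=\xi_J\epsilon^2$. Consider an iterate in the last piece with

$$z=E_1=0,\qquad c_k\le t,\qquad |u|\le\epsilon/2 .$$

The point $p_{J+1}$ is one. At such an iterate,

$$\chi=\frac{|u-2\epsilon|}{\sqrt{1+4u^2/(S\delta)^2}}>\epsilon,\qquad H_k=\mathrm{diag}(1+O(\epsilon^2),1,0,0,0).$$

Cauchy normal steps and exact tangential steps preserve $z=E_1=0$. The inequality $Q(s_c)\le Q(s_n)$ gives $|s_u|=O(\epsilon)$. The linearized constraints then give $\|s_y\|=O(\epsilon^2)$.

On the set $z=E_1=0$ we have $f=V_J+\frac12(u-2\epsilon)^2\ge f(p_J)$. Since $p_J$ is stored, (2.5) forces $c_{k+1}<t$. For an accepted trial,

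$$C(x_{k+1})=[C(x_k)+A(x_k)s_c]+s_u^2e_3,$$

so $s_u^2\le2t$. A restoration moves a distance $O(t)$. Thus each iteration changes $u$ by $O(\sqrt t)$. Leaving $|u|\le\epsilon/2$ takes at least a constant times $\epsilon/\sqrt t=\xi_J^{-1/2}$ iterations. $\square$

**Theorem 5.3.** *For every choice of the parameters and every $\delta$ satisfying (3.1), there are $a,L>0$ such that the following holds for all sufficiently small $\epsilon$. There is a $C^\infty$ problem with $n=5$ and $m=3$ on which Algorithm 2.1, with the choices of this section, needs at least*

$$\exp(\exp(a\epsilon^{-2}))$$

*iterations to find an $\epsilon$-KKT point. During these iterations, A5–A7 hold and $A(x_k)$ has condition number at most $1/\delta$. The derivatives of $f$ and $C$ of each positive order are bounded independently of $\epsilon$.*

*Proof.* It remains to join the pieces. The *core* of a trap is the segment $\{0\}\times[-R,0]$ in its $(u,z)$-coordinates. The core of any other piece is its anchor.

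The step out of a trap increases $z$ by $\Delta_*$, the step out of a ramp increases $u$ by at least $\Delta_{min}$, and neither decreases $u$. So distinct cores are at least $\Delta_{min}$ apart. Every point evaluated in Lemmas 5.1 and 5.2 has its $(u,z)$-position within $O(\epsilon)$ of the core of the piece whose formula we used, and has $\|E\|<1$.

Let $\psi_i(u,z)$ be a smooth function that equals one within $\Delta_{min}/4$ of the $i$-th core and vanishes beyond distance $\Delta_{min}/3$. These functions can be taken as translates of two fixed ones. Let $\psi$ be smooth, compactly supported in $\mathbb R^3$ and equal to one on the unit ball. With a superscript marking the piece, define

$$C=Dy+\sum_i\psi_i\,(C^{(i)}-Dy),\qquad f=\sum_i\psi_i\,\psi(E^{(i)})\,f^{(i)} .$$

Each $C^{(i)}-Dy$ depends only on $(u,z)$, so $AA^T\succeq D^2$ everywhere. Its constant term is bounded, because $y$ moves by $O(\epsilon^2)$ in each of the $O(\epsilon^{-2})$ iterations of Lemma 5.1. All other coefficients are bounded, and the supports of the $\psi_i$ are disjoint. This proves A5 and the bounds on the derivatives.

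A6 and A7 follow from the choice of steps. At the iterates, $AA^T$ is $D^2$ or $D^2+4u^2e_3e_3^T$ with $|u|\le\epsilon/2$, which gives the condition number.

Finally, $\xi_J=\xi^{(5/4)^{J-1}}$ and $J$ has order $\epsilon^{-2}$, so Lemma 5.2 gives the count. $\square$

Suppose that the restoration were tested with the shifts of the last rejected trial. By (5.4), the Cauchy restoration at $v_2$ would then never end, since all the points it generates have $f=V_2$.

## 6. The lower bound is sharp

Assume A5 and A6. Suppose that $x_0,\dots,x_N$ have been generated and that none of $x_0,\dots,x_{N-1}$ is an $\epsilon$-KKT point. All iterations considered have $k<N$. The letters $a$ and $K$ denote positive constants that may change from line to line. They depend only on $n$, $m$, $L$ and the parameters, and $\epsilon$ is small in terms of the same data.

We start with a quantitative form of the usual covering argument for filters [3, section 15.5].

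**Lemma 6.1.** *Let $0<\tau\le1$ and $V\in\mathbb R$. At most $K/\tau$ stored iterates have $\varphi_i\ge\tau$. At most $K/\sqrt\tau$ of these satisfy $V-Lc_i\le f_i\le V$.*

*Proof.* Cover $[\tau,L^2/2]$ by the bands $[t,t/(1-\gamma_f))$, with $t=\tau(1-\gamma_f)^{-j}$. By (2.5), the objective values of two stored iterates in one band differ by more than $\gamma_ft$. So a band contributes at most $1+K/t$ to the first count and at most $1+K/\sqrt t$ to the second. Summing over the bands gives both bounds. $\square$

The Cauchy condition and Taylor's theorem give, for every trial,

$$\begin{gathered}a\,c_k\min\{c_k,\Delta\}\le P^{fsb}\le\varphi_k,\qquad |A^{opt}-P^{opt}|\le K\Delta^2,\\ |A^{fsb}-P^{fsb}|\le K(c_k\Delta^2+\Delta^4).\end{gathered} \tag{6.1}$$

Suppose that $c_k\le\epsilon^2$. Then $\chi(x_k)>\epsilon$, so the projected gradient of $Q$ at $s_n$ has norm $G\ge\epsilon/2$. With $t=\min\{0.2\Delta,G/L\}$, we have

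$$0.45\,Gt\le Q(s_n)-Q(s_c)\le G\|s_c-s_n\|+\tfrac L2\|s_c-s_n\|^2 .$$

In particular, $\|s_c-s_n\|\ge t/4$. Since $\|s_n\|\le Lc_k$, it follows that

$$P^{opt}\ge a\epsilon\min\{\Delta,\epsilon\}-Kc_k,\qquad \|s_c\|_\infty\ge a\min\{\Delta,\epsilon\}-Kc_k. \tag{6.2}$$

Finally, (2.4) and $A^{fsb}\le\varphi_k$ show that any accepted trial with $P^{opt}\ge\kappa\varphi_k$ satisfies

$$A^{opt}\ge\gamma_gP^{opt}-\varphi_k/\gamma_m. \tag{6.3}$$

The next lemma identifies a range of radii that the algorithm cannot skip.

**Lemma 6.2.** *There are constants $b_0,a_0,a_1\in(0,1)$ with the following property. Let $0<\ell\le b_0\epsilon$ and $c_k\le b_0\epsilon\ell$. Call a trial critical if its radius lies in $[a_0\ell,\ell]$.*

*(i) Every critical trial has $P^{opt}>0$ and $f_+\le f_k-\gamma_fP^{opt}-\varphi_k-a_1\epsilon\ell$.*

*(ii) If every critical trial passes the filter test, then $x_k$ is not stored and $f_k-f_{k+1}\ge a\epsilon\ell$.*

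*Proof.* The first radius is at least $\Delta_{min}>\ell$. By (6.2), there is $a_0$ such that, for all small $b_0$, a rejection at a radius above $\ell$ leaves a radius of at least $a_0\ell$.

Reduce $b_0$ if necessary. For $\Delta\ge a_0\ell$ we then have $\varphi_k\le\epsilon_h\Delta^2$, so no restoration is called. By (6.2), we also have $P^{opt}\ge a\epsilon\ell$, and hence $\varphi_k\le Kb_0P^{opt}$.

For a critical trial, (6.1) gives $|A^{opt}-P^{opt}|\le K\ell^2\le Kb_0P^{opt}$. For small $b_0$, this proves (i), and it also proves (2.4) with $\theta=1$.

Under the hypothesis of (ii), some trial with $\Delta\ge a_0\ell$ is therefore accepted. It has $P^{opt}\ge\kappa\varphi_k$, and (6.3) gives $A^{opt}\ge\gamma_rP^{opt}$. $\square$

For a critical trial, (2.1) gives

$$\bar\varphi_i\ge\hat\varphi_i-\gamma_cP^{fsb},\qquad \bar f_i\ge\hat f_i-\gamma_fP^{opt}-\varphi_k. \tag{6.4}$$

Hence the $i$-th inequality of (2.3) holds whenever

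$$f_k-a_1\epsilon\ell+r(\varphi_++\gamma_cP^{fsb})<\hat f_i+r\hat\varphi_i. \tag{6.5}$$

The central quantity of the analysis is the penalty weight that the stored pairs impose on $x_k$:

$$\pi_k=\min\{r\ge\gamma_s\mid f_k+r\varphi_k\le f_i+r\varphi_i\ \text{ for all } i\in F_k\}.$$

It is well defined by (2.5). We show that a nearly feasible iterate can be stored only when this weight is large.

**Lemma 6.3.** *There is $a_3>0$ such that, for every sufficiently small constant $b>0$, a stored iterate with $c_k\le b\epsilon^2$ satisfies $c_k>0$ and*

$$\pi_k\varphi_k\ge a_3\,\epsilon\sqrt{c_k}.$$

*Proof.* If $c_k=0$, no restoration is called, and (6.2) and (6.3) show that $x_k$ is not stored. So let $c_k>0$.

Take $\ell=b_1\sqrt{c_k}$, where $b_1$ is a small constant. Lemma 6.2 applies if $\sqrt b\le b_0b_1$. A critical trial has $\Delta\ge c_k$, so (6.1) gives

$$P^{fsb}\ge a\varphi_k,\qquad |A^{fsb}-P^{fsb}|\le Kb_1^2\varphi_k .$$

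We can thus fix $b_1$ and $a_2\in(0,1)$, independently of $b$, so that

$$\varphi_++\gamma_cP^{fsb}\le(1-a_2)\varphi_k. \tag{6.6}$$

Put $\bar r=(1+\pi_k)/(a_2(1-\gamma_f))$ and $r=\min\{\hat r_k,\bar r\}\ge\gamma_s$. We claim that (6.5) holds for all $i\in F_k$. If $r=\hat r_k$ or $\hat\varphi_i\le\varphi_k$, this follows from (2.5) and (6.6). Otherwise $r=\bar r$ and $\hat\varphi_i>\varphi_k$, and the definition of $\pi_k$ gives

$$\hat f_i+r\hat\varphi_i=f_i+(1+\pi_k-\gamma_f)\varphi_i+(1-a_2)r\hat\varphi_i\ge f_k+(1-a_2)r\varphi_k ,$$

which proves the claim.

For $i=k$, (6.5) holds if $(1+\bar r)\varphi_k\le a_1\epsilon\ell$. Since $x_k$ is stored, Lemma 6.2(ii) shows that this last inequality is false. As $1+\bar r\le K\pi_k$, the result follows. $\square$

**Lemma 6.4.** *Assume A7. For a sufficiently small constant $b$, call a stored iterate large if $c_k>b\epsilon^2$.*

*(i) Unless $x_k$ is a large stored iterate, $\pi_{k+1}\le\pi_k$.*

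*(ii) If $x_k$ is a large stored iterate and iteration $k$ does not end in a restoration, then $\pi_{k+1}\le K\epsilon^{-4}$.*

*Proof.* (i) We first show that

$$f_{k+1}-f_k\le\gamma_f\pi_k\varphi_k. \tag{6.7}$$

If $x_k$ is not stored, then $f_{k+1}\le f_k$. So suppose that it is stored and $c_k\le b\epsilon^2$. Then $f_{k+1}-f_k\le Kc_k$, with $K$ independent of $b$, for one of three reasons.

- For a restoration, this is A7.
- For a trial with $P^{opt}\ge\kappa\varphi_k$, it follows from (6.3).
- For a trial with $P^{opt}<\kappa\varphi_k$, (6.2) gives $P^{opt}\ge-Kc_k$ and, for small $b$, $\Delta\le Kc_k/\epsilon$. Thus $\Delta^2\le Kc_k$, and (6.1) applies.

Lemma 6.3 gives $\pi_k\varphi_k\ge a_3c_k/\sqrt b$, so (6.7) holds for small $b$.

Now let $r$ be a weight with which $x_{k+1}$ passed the filter test. If $r\le\pi_k$, then $\pi_{k+1}\le r\le\pi_k$. Otherwise, consider the affine function

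$$t\mapsto f_{k+1}-f_k+t\,[\varphi_{k+1}-(1-\gamma_f)\varphi_k].$$

It is at most $\gamma_f\pi_k\varphi_k$ at $t=0$ and is negative at $t=r$. So it is at most $\gamma_f\pi_k\varphi_k$ at $t=\pi_k$. This says that $f_{k+1}+\pi_k\varphi_{k+1}\le f_k+\pi_k\varphi_k$, whence $\pi_{k+1}\le\pi_k$.

(ii) By (2.6) and (6.1), $P^{fsb}\ge a\epsilon^4$. Put $\bar r=\max\{\gamma_s,2L/(\gamma_cP^{fsb})\}$. We show that $\pi_{k+1}\le\bar r$. We may suppose that the trial was accepted with a weight $r>\bar r$. For $i\in F_{k+1}$,

$$f_{k+1}-f_i<r\,(\varphi_i-\varphi_{k+1}-\gamma_cP^{fsb}).$$

If $f_{k+1}\ge f_i$, then $\bar r(\varphi_i-\varphi_{k+1})\ge2L\ge f_{k+1}-f_i$. If $f_{k+1}<f_i$, the inequality $f_{k+1}+t\varphi_{k+1}\le f_i+t\varphi_i$ holds at $t=0$ and at $t=r$, and so at $t=\bar r$. $\square$

We can now show that very feasible stored points can only be built up gradually, as they are in section 5.

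**Lemma 6.5.** *Under A7, every stored iterate has $\varphi_i\ge\exp(-\exp(K\epsilon^{-2}))$.*

*Proof.* Let $x_t$ be stored, with $\varphi_t\le\epsilon^9$. We claim that there are stored indices $i<j<t$ such that $x_j$ is large and

$$\varphi_i\le\sqrt{\varphi_t},\qquad f_i<f_t,\qquad f_i<f_j+Lc_j. \tag{6.8}$$

Put $r=\varphi_t^{-5/8}\ge\epsilon^{-45/8}$. By Lemma 6.3,

$$\pi_t\ge a\epsilon\varphi_t^{-3/4}\ge a\epsilon^{-1/8}r>r .$$

Since $\pi_0=\gamma_s<r$, there is a last $j<t$ with $\pi_j\le r$. By Lemma 6.4, $x_j$ is a large stored iterate and iteration $j$ ends in a restoration.

Let $i$ minimize $f_i+r\varphi_i$ over $F_{j+1}$. For $j<k\le t$ we have $\pi_k>r$, so $f_k+r\varphi_k$ exceeds the minimum over $F_k$. Storing $x_k$ therefore leaves this minimum unchanged. By induction, for all these $k$,

$$f_i+r\varphi_i<f_k+r\varphi_k,\qquad f_k+\pi_k\varphi_k\le f_i+\pi_k\varphi_i .$$

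Together, these inequalities imply $\varphi_i>\varphi_k$ and $f_i<f_k$. With $k=t$, the first one also gives $\varphi_i\le\varphi_t+2L/r\le\sqrt{\varphi_t}$. With $k=j+1$, A7 gives the last inequality of (6.8). Finally, $\varphi_i\le\epsilon^{9/2}<\varphi_j$, so $i<j$. This proves the claim.

Starting from $t_0=t$, apply the claim repeatedly, as long as the index obtained has $\varphi\le\epsilon^9$. This produces

$$t_0>j_0>t_1>j_1>\dots>j_{p-1}>t_p,\qquad \epsilon^9<\varphi_{t_p}\le\epsilon^{9/2}.$$

Put $V=f_{t_p}$. By (6.8), $V\le f_{t_{l+1}}<f_{j_l}+Lc_{j_l}$ for each $l<p$. Each $x_{j_l}$ comes after the stored iterate $x_{t_p}$ and is more infeasible, so (2.5) gives $f_{j_l}<V$.

The second count of Lemma 6.1, with $\tau=b^2\epsilon^4/2$, now yields $p\le K\epsilon^{-2}$. Since $\varphi_t\ge\varphi_{t_p}^{2^p}\ge\epsilon^{9\cdot2^p}$, the lemma follows. $\square$

It remains to bound the progress made at almost feasible iterates.

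**Lemma 6.6.** *Let $0<\tau\le\epsilon^4$, and suppose that $\varphi_i\ge\tau$ for all $i\in F_k$. If $\varphi_k\le\tau^2$, then $f_k-f_{k+1}\ge a\tau$.*

*Proof.* Apply Lemma 6.2 with $\ell=\sqrt\tau$, and take $r=(2L+1)/((1-\gamma_f)\tau)$. The right side of (6.5) is then at least $f_k$, both for $i\in F_k$ and for $i=k$.

For a critical trial, (6.1) gives $\varphi_++\gamma_cP^{fsb}\le K\tau^2$. The left side of (6.5) is thus at most $f_k-a_1\epsilon\sqrt\tau+K\tau<f_k$. So every critical trial passes, and the decrease is at least $a\epsilon\sqrt\tau\ge a\tau$. $\square$

**Theorem 6.7.** *Under A5–A7, for small $\epsilon$, Algorithm 2.1 completes at most $\exp(\exp(K\epsilon^{-2}))$ iterations before it finds an $\epsilon$-KKT point.*

*Proof.* Let $\tau\le\epsilon^4$ be the bound of Lemma 6.5. By Lemma 6.1, at most $K/\tau$ iterates are stored.

Any other iteration reduces $f$ by at least $\gamma_r\kappa\varphi_k$. Together with Lemma 6.6, this gives a reduction of at least $a\tau^2$. Since $|f|\le L$, at most $K/\tau^2$ such iterations occur in succession. Hence $N\le K\tau^{-3}$. $\square$

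Our last theorem shows that the lower bound needs both the convexity of the filter and the inaccuracy of the normal steps.

**Theorem 6.8.** *Assume A5 and A6, but not necessarily A7. For small $\epsilon$, the algorithm completes $O(\epsilon^{-8})$ iterations before it finds an $\epsilon$-KKT point in either of the following cases.*

*(i) Test (2.3) is replaced by the Pareto test: for each $i$, either $\varphi_+<\bar\varphi_i$ or $f_+<\bar f_i$.*

*(ii) For a fixed $\omega>\gamma_f$, on which the constants may depend, the normal steps satisfy $P^{fsb}\ge\omega\varphi_k$ whenever $\Delta\ge2Lc_k$.*

*Proof.* Lemmas 6.1, 6.2 and 6.6 remain valid for the Pareto test. The first uses only nondominance, the second does not use the form of the test, and (2.3) implies the Pareto test.

Let $0<c_k\le b\epsilon^2$, and take $\ell=b_1\sqrt{c_k}$ as in Lemma 6.3. Every critical trial satisfies (6.6). By Lemma 6.2(i), it also satisfies $f_+<\bar f_k$.

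In case (i), each $i\in F_k$ has $\varphi_k<\hat\varphi_i$ or $f_k<\hat f_i$. By (6.4), (6.6) and Lemma 6.2(i), the trial then has $\varphi_+<\bar\varphi_i$ or $f_+<\bar f_i$. So it passes.

In case (ii), choose $b_1$ so small that also $\varphi_+\le(1-\omega+Kb_1^2)\varphi_k<(1-\gamma_f)\varphi_k$. With (6.6), this gives $\varphi_+<\bar\varphi_k$. So the inequality for $i=k$ in (2.3) holds with any weight. The other inequalities hold with $r=\hat r_k$, by (2.5), (6.5) and (6.6).

In both cases $x_k$ is not stored, and $f$ decreases by at least $a\epsilon\sqrt{c_k}$. Feasible iterates are not stored either. Thus all stored iterates have $\varphi_i\ge\tau:=b^2\epsilon^4/2$, and there are at most $K/\tau$ of them.

Every other iteration reduces $f$ by at least $a\tau$. This follows from step 4 if $\varphi_k>\tau$, from the bound just obtained if $\tau^2<\varphi_k\le\tau$, and from Lemma 6.6 if $\varphi_k\le\tau^2$. Hence $N\le K\tau^{-2}$. $\square$

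## 7. Conclusions

A convex filter has no rule for updating a penalty parameter, but it carries an implicit weight $\pi_k$. Storing a nearly feasible point can make this weight large, and a large weight can force the storage of a far more feasible point. With unrestricted restorations, this feedback can destroy convergence to stationary points. Under A5–A7, it can be repeated order $\epsilon^{-2}$ times and no more.

For Cauchy normal steps, the results give an explicit threshold. Suppose that the Jacobians at the iterates have condition number at most $\varkappa$. By the Kantorovich inequality, an untruncated Cauchy step has $P^{fsb}\ge\omega\varphi_k$, where

$$\omega=\frac{4\varkappa^2}{(1+\varkappa^2)^2}.$$

If $\omega>\gamma_f$, the complexity is polynomial by Theorem 6.8. If $\omega<\gamma_f$, then $\delta=1/\varkappa$ is allowed in (3.1), and the complexity is doubly exponential. For $\gamma_f=10^{-4}$, the transition occurs at $\varkappa\approx200$.

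These are worst-case statements in exact arithmetic, and they do not conflict with the good numerical results of [9]. They suggest the safeguard in Theorem 6.8(ii), which costs little because $\gamma_f$ is small. We do not claim that the exponent 8 in that theorem is optimal, and we have not extended the upper bounds to problems with bounds on the variables.
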